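# How many negative prices does a failure of free disposal produce?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A closed epilipschitzian set in $\mathbb R^n$ is known to satisfy free disposal exactly when all its Clarke normals are nonnegative. We show that, if its closed convex hull contains no line, the normals with a negative coordinate are either absent or of positive measure. More precisely, disposing of a bounded amount from a bounded plan leads out of the set by at most a constant times the $(n-1)$th root of their spherical measure. The exponent is optimal, and the constant does not depend on the regularity of the boundary. If such normals occur only on a bounded part of the boundary, testing a fine finite grid of prices gives a bound linear in the mesh.

*Keywords:* Normal cone; Free disposal; Gauss image; Aleksandrov estimate

## 1. Introduction

This paper asks how large the evidence against free disposal has to be. Jofré and Rivera (2006) proved that a closed epilipschitzian set $V$ and a closed convex cone $L$ satisfy $V-L\subseteq V$ if and only if every Clarke normal to $V$ lies in $-L^\circ$.[^1] A technology without free disposal therefore has at least one marginal price with a negative coordinate. Can such prices be so rare that a randomly drawn price never reveals them? If they are rare, is free disposal almost true?

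Theorem 3.1 answers both questions for closed epilipschitzian sets whose closed convex hull contains no line. It bounds the distance from $v-\ell$ to $V$, for $v\in V$ and $\ell\in L$, by the measure of the unit normals outside $-L^\circ$, raised to the optimal power $1/(n-1)$. Theorem 3.2 assumes instead that these normals occur only on a bounded part of the boundary. It replaces their measure by the radius of the largest spherical cap they contain, provided this radius is small. Examples show that the results fail without epilipschitzianity, and also if limiting normals replace Clarke's.

Hypersurfaces with few normals have been studied through their ruled structure: by Hartman and Nirenberg (1959) in class $C^2$, by Pogorelov (1973) and Korobkov (2007) for $C^1$ surfaces in $\mathbb R^3$, and by Jerrard and Pakzad (2017) in Sobolev classes. The closest result is due to Hu (2026). He proves that every gradient value of a $C^1$ function is either an asymptotic gradient value or a limit of interior points of the gradient range. His theorem locates interior points, but it gives no size and leaves aside the values approached at infinity. Theorem 3.1 allows the points with a given normal to escape to infinity, and both of our theorems are quantitative and allow corners. On the quantitative side, Aleksandrov's estimate (Gilbarg and Trudinger, 2001, Section 9.1) bounds the distance of a compactly supported function from the constants by the size of its gradient range. Corollary 3.1 replaces the constants by the functions with gradient in a given compact convex set containing the origin. To our knowledge these estimates are new even for smooth data.

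The proof slides a thin hedgehog[^2] along the direction of disposal and follows a Brouwer degree. This is an elementary relative of the non-characteristic deformations of Kashiwara and Schapira (1990). Small functions with large gradient on a thin set are a standard device in symplectic topology, and are the one used by Hu (2026). Viterbo (2000) relates displacement estimates to Aleksandrov's inequality. What handles unbounded sets here is that such a function can also be chosen monotone along meridians.

[^1]: See Jofré and Jourani (2015) for infinite dimensional commodity spaces, and Clarke et al. (1993) for related criteria for functions.
[^2]: An envelope of hyperplanes parametrized by their unit normals; see Langevin et al. (1988).

## 2. Preliminaries

Throughout, $n\ge2$. We write $B(x,r)$ for the open ball, $d_V$ for the distance to $V$, $S$ for the unit sphere of $\mathbb R^n$ and $\sigma$ for the uniform probability on $S$. A *cap of radius* $\rho$ is a set $S\cap B(p,\rho)$ with $p\in S$. For a function $w$ on a sphere, $\nabla w$ is its tangential gradient.

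The polar of a cone $L$ is $L^\circ=\{p\mid p\cdot\ell\le0\ \forall \ell\in L\}$. Clarke's tangent cone to a closed set $V$ at $v$ is $T_c(V,v)$, and $N_c(V,v)=T_c(V,v)^\circ$. The set $V$ is *epilipschitzian* if $\operatorname{int}T_c(V,v)\ne\emptyset$ for all $v\in V$. We use the following facts (Rockafellar, 1979; Clarke, 1983, Chapter 2).

- **(F1)** $T_c(V,v)$ is a closed convex cone that depends only on $V$ near $v$. Its elements $u$ satisfy $d_V(v+hu)=o(h)$ as $h\to0^+$.
- **(F2)** If $u\in\operatorname{int}T_c(V,v)$, then $u\in T_c(V,v')$ for all $v'\in V$ near $v$.
- **(F3)** If $V$ is epilipschitzian, then $p\notin N_c(V,v)$ if and only if $p\cdot u>0$ for some $u\in\operatorname{int}T_c(V,v)$. By (F2), the graph of $N_c(V,\cdot)$ is then closed.

Given a closed convex cone $L$, the set of *wrong prices* of $V$ is
$$F(V,L)=\{p\in S\setminus(-L^\circ)\mid p\in N_c(V,v)\text{ for some }v\in V\}.$$
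For closed epilipschitzian $V$ it is a countable union of compact sets, by (F3).

Finally, the closed convex hull $C$ of a nonempty set $V$ contains no line if and only if there are $e\in S$, $0<\kappa\le1$ and $b\ge0$ such that
$$e\cdot v\le b-\kappa\|v\|\qquad\text{for all }v\in V.\tag{1}$$
Indeed, (1) defines a closed convex set without lines. Conversely, if $C$ has no line, its recession cone is pointed, so $e\cdot d\le-2\kappa\|d\|$ on that cone for some $e$ and $\kappa$. Then $e\cdot v+\kappa\|v\|$ is bounded above on $C$, since otherwise a limit of the directions $v/\|v\|$ would contradict this inequality. Condition (1) says that profits are at most $b$ at all prices within distance $\kappa$ of $e$.

## 3. Main result

In both theorems $V\subseteq\mathbb R^n$ is closed and epilipschitzian, $L$ is a closed convex cone, and $F=F(V,L)$.

**Theorem 3.1.** If $V$ satisfies (1), then for all $v\in V$ and $\ell\in L$,
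$$d_V(v-\ell)\le\frac{2000\,n}{\kappa^2}\,\big(b+\|v\|+\|\ell\|\big)\,\sigma(F)^{1/(n-1)}.$$
In particular, $V-L\subseteq V$ if and only if $\sigma(F)=0$.

**Theorem 3.2.** Suppose that $W=\{v\in V\mid N_c(V,v)\not\subseteq-L^\circ\}$ has diameter at most $D$, with $0<D<\infty$. If $F$ contains no cap of radius $\rho$, where $0<\rho\le1/(216n)$, then for all $v\in V$ and $\ell\in L$,
$$d_V(v-\ell)\le216\,n\,D\rho .$$

We need three lemmas. The first is the sliding argument. The points $x_t-\nabla w(p)$ in its statement trace the hedgehog, up to an error of order $\delta$.

**Lemma 3.1.** Let $Q\subseteq\mathbb R^n$ be closed, and suppose that $-\ell\in T_c(Q,y)$ for all $y\in Q$ outside a bounded set. Let $\delta>0$, let $w:S\to[0,\delta]$ be smooth, let $d_Q(x)>2\delta$, and put $x_t=x+t\ell$. Assume that whenever $t\in[0,1]$, $p\in S$ and $y\in Q$ satisfy
$$p\cdot\ell\le-\delta,\qquad\|x_t-\nabla w(p)-y\|\le2\delta,\tag{2}$$
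there is $u\in\operatorname{int}T_c(Q,y)$ with $p\cdot u>0$. Then $x+\ell\notin Q$.

**Proof.** On $X=[0,1]\times S\times\mathbb R^n$ define
$$G(t,p,y)=p\cdot(x_t-y)-w(p)-(1-t)\delta .$$
Its tangential gradient in $p$ is
$$g=x_t-y-\big(p\cdot(x_t-y)\big)p-\nabla w(p).$$
We first construct bounded smooth maps $\lambda:X\to\mathbb R_+$ and $u:X\to\mathbb R^n$ such that
$$u\in T_c(Q,y)\ \text{ if }y\in Q,\qquad\quad p\cdot\ell+\delta+\lambda\|g\|^2+p\cdot u>0\ \text{ if }G=0.\tag{3}$$

For some $R_0$, the constant pair $(\lambda,u)=(0,-\ell)$ satisfies (3) on $\{\|y\|>R_0\}$. Moreover, every point of $X$ has a neighborhood on which some constant pair satisfies (3):

- If $G\neq0$ or $p\cdot\ell>-\delta$ at the point, take $(0,0)$.
- If $g\ne0$, take $u=0$ and $\lambda$ large.
- If $y\notin Q$, take $\lambda=0$ and $u$ a large multiple of $p$.
- In the remaining case, $G=0$ gives $p\cdot(x_t-y)\in[0,2\delta]$, so $g=0$ gives (2). Take $\lambda=0$ and a large multiple of the vector provided by the hypothesis, and use (F2).

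Finitely many of these neighborhoods cover $\{\|y\|\le R_0\}$. The conditions (3) are convex in $(\lambda,u)$, so a smooth partition of unity gives the required maps.

Fix $r$ with $2\delta<r<d_Q(x)$. For $\xi\in S$, let $(p_t(\xi),y_t(\xi))$ solve
$$\dot p=\lambda g,\qquad\dot y=-u,\qquad p_0=\xi,\qquad y_0=x-r\xi .$$
Since $S$ is compact and $u$ is bounded, the solution exists on $[0,1]$, and it depends continuously on $\xi$. Initially $G\ge r-2\delta>0$. The derivative of $G$ along the solution is the expression in (3), so $G$ stays positive. At $t=1$ this gives
$$p_1(\xi)\cdot\big(x_1-y_1(\xi)\big)>0\qquad\text{for all }\xi\in S.\tag{4}$$

Next, $y_t(\xi)$ never belongs to $Q$. Suppose $y_{t_1}\in Q$, and put $\phi(s)=d_Q(y_{t_1-s})$. Let $t=t_1-s$ and let $z$ be a point of $Q$ nearest to $y_t$. By (3) and (F1),
$$\phi(s+h)\le\|y_t-z\|+h\,\|u(t,p_t,y_t)-u(t,p_t,z)\|+o(h)\le(1+\Lambda h)\phi(s)+o(h),$$
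where $\Lambda$ is a Lipschitz constant of $u$ on a large bounded set. Gronwall's lemma gives $\phi\equiv0$, which contradicts $y_0\notin Q$.

Suppose now that $x_1\in Q$. Then $\xi\mapsto x_1-y_t(\xi)$, $0\le t\le1$, is a homotopy of maps from $S$ to $\mathbb R^n\setminus\{0\}$. At $t=0$ the map is $\xi\mapsto\ell+r\xi$, which has degree $0$ because $\|\ell\|\ge d_Q(x)>r$. At $t=1$ it is homotopic to $p_1$ by (4), and hence to $p_0$, the identity, so it has degree $1$. This is a contradiction. □

**Lemma 3.2.** Let $Z\subseteq S$ be compact, $e\in S$, $0<\varepsilon\le1$, and let $m\ge1$ be an integer such that
$$4\sigma(Z)<\Big(\frac{\varepsilon}{\pi m}\Big)^{n-1}.$$
Then there are $e'\in S$ with $\|e'-e\|\le\varepsilon$ and a smooth $w:S\to[0,4n/m]$ such that $\|\nabla w\|\ge1$ on $Z$ and $e'\cdot\nabla w\le0$ on $S$.

**Proof.** We claim that for each $j\ge0$ the sphere $S^j$ has a subset $A_j$, of at most $2m^j$ points, with the following property:

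(P) For every compact $E\subseteq S^j\setminus A_j$ there is a smooth $w:S^j\to[0,4j/m]$ with $\|\nabla w\|\ge1$ on $E$.

Take $A_0=S^0$. Let $j\ge1$ and suppose that $A_{j-1}$ has been found. Fix a pole $a\in S^j$ and write $(\theta,z)$ for the point $a\cos\theta+z\sin\theta$, where $\theta\in[0,\pi]$ and $z$ lies in the equator $S^{j-1}$.

The following construction is used twice. Let $E\subseteq S^j\setminus\{\pm a\}$ be compact, and consider the compact set
$$I=\{\theta\mid(\theta,z)\in E\text{ for some }z\in A_{j-1}\}.$$
Suppose that $w_1:[0,\pi]\to[0,4/m]$ is smooth, is constant near $0$ and near $\pi$, and satisfies $|w_1'|\ge1$ on an open set $O\supseteq I$. The set
$$E'=\{z\mid(\theta,z)\in E\text{ for some }\theta\notin O\}$$
is compact and misses $A_{j-1}$. So there is a smooth $w_2:S^{j-1}\to[0,\tau]$, with $\tau=4(j-1)/m$, such that $\|\nabla w_2\|\ge1$ on $E'$.

Choose smooth nondecreasing $\alpha,\beta:[0,\pi]\to[0,1]$ with $\alpha=0$ near $0$, with $\beta=1$ near $\pi$, and with $\alpha=1$, $\beta=0$ on an open interval containing the $\theta$-coordinates of $E$. Put
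$$w(\theta,z)=w_1(\theta)+\alpha(\theta)\,w_2(z)+\beta(\theta)\big(\tau-w_2(z)\big).\tag{5}$$
This function is constant near each pole, hence smooth, and takes values in $[0,4j/m]$. On $E$,
$$\|\nabla w\|^2=w_1'(\theta)^2+\frac{\|\nabla w_2(z)\|^2}{\sin^2\theta}\ge1 .$$
If $w_1$ is nondecreasing, then $a\cdot\nabla w=-\sin\theta\,\partial_\theta w\le0$ everywhere.

To finish the induction, let $A_j$ consist of the two poles and the points $(i\pi/m,z)$ with $0<i<m$ and $z\in A_{j-1}$. It has at most $2+2(m-1)m^{j-1}\le2m^j$ points. If $E$ misses $A_j$, then $I$ misses the multiples of $\pi/m$. We can then take for $w_1$ the distance to $(2\pi/m)\mathbb Z$, flattened in small neighborhoods of those multiples. This proves (P).

Now take $j=n-1$ and $a=e$. Let $U$ be a Haar distributed orthogonal matrix, and define
$$H(U)=\mathbf 1_Z(Ue)+\mathbf 1_Z(-Ue)+\frac m\pi\sum_{z\in A_{n-2}}\int_0^\pi\mathbf 1_Z\big(U(\theta,z)\big)\,d\theta .$$
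For each fixed $p\in S$, the point $Up$ has law $\sigma$. Hence the expectation of $H$ is at most
$$(2+2m^{n-1})\,\sigma(Z)\le4m^{n-1}\sigma(Z)<(\varepsilon/\pi)^{n-1}.$$
On the other hand, since $\sin(\varepsilon\theta/\pi)\ge(\varepsilon/\pi)\sin\theta$ on $[0,\pi]$, the event $\|Ue-e\|\le\varepsilon$ has probability at least
$$\frac{\int_0^\varepsilon\sin^{n-2}\theta\,d\theta}{\int_0^\pi\sin^{n-2}\theta\,d\theta}\ge(\varepsilon/\pi)^{n-1}.$$
So some $U$ satisfies both $\|Ue-e\|\le\varepsilon$ and $H(U)<1$.

For this $U$, the set $E=U^{-1}Z$ misses the poles, and the corresponding $I$ has Lebesgue measure less than $\pi/m$. Let $w_1$ be the primitive, vanishing at $0$, of a smooth function with values in $[0,1]$ that is compactly supported in $(0,\pi)$, equals $1$ near $I$, and has integral at most $4/m$. With $w$ given by (5), the vector $e'=Ue$ and the function $w\circ U^{-1}$ have the required properties. □

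**Lemma 3.3.** Let $Z$ be a compact subset of a hemisphere of $S$ that contains no cap of radius $\rho$. Then there is a smooth $w:S\to[0,24n\rho]$ with $\|\nabla w\|\ge1$ on $Z$.

**Proof.** Let $\Phi:\mathbb R^{n-1}\to S$ be the inverse stereographic projection that maps the closed unit ball onto the closed hemisphere. Then $\|D\Phi\|\le2$, and $\|\Phi(q)-\Phi(q')\|\ge\|q-q'\|$ on that ball. The set $Z_0=\Phi^{-1}(Z)$ contains no closed ball of radius $\rho$. Indeed, if it contained one with center $a$, the connected cap $S\cap B(\Phi(a),\rho)$ would miss the boundary of the image of that ball, and so would lie in $Z$.

For each $a$ in the lattice $\Gamma=8\rho\mathbb Z^{n-1}$ choose $h_a\notin Z_0$ with $\|h_a-a\|\le\rho$. Let $\chi$ be smooth and supported in $B(0,4\rho)$, with $\chi(0)=1$ and $\|\nabla\chi\|\le1/(2\rho)$. Put
$$T(q)=q+\sum_{a\in\Gamma}\chi(q-a)(h_a-a).$$
The terms have disjoint supports, so $DT$ is within $1/2$ of the identity. Thus $T$ is a diffeomorphism of $\mathbb R^{n-1}$ with $T(a)=h_a$. The chart $\Psi=\Phi\circ T$ satisfies $\|D\Psi\|\le3$, and the compact set $\Psi^{-1}(Z)$ misses $\Gamma$.

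Consequently there is $\eta>0$ such that every point of $\Psi^{-1}(Z)$ has a coordinate at distance at least $\eta$ from $8\rho\mathbb Z$. Mollifying the distance to $16\rho\mathbb Z$ gives a smooth $\zeta:\mathbb R\to[0,8\rho]$ with $|\zeta'|=1$ at all such coordinates. Let $\psi:\mathbb R^{n-1}\to[0,1]$ be smooth, compactly supported and equal to $1$ near $\Psi^{-1}(Z)$. Define
$$w(\Psi(q))=3\psi(q)\sum_i\zeta(q_i),$$
and set $w=0$ at the remaining point of $S$. On $\Psi^{-1}(Z)$ we have $3\le\|\nabla(w\circ\Psi)\|\le3\|\nabla w\|\circ\Psi$, as required. □

**Proof of Theorem 3.1.** Put $x=v-\ell$, $r=d_V(x)$ and $R=b+\|v\|+\|\ell\|$. We may assume $r>0$, and we have $r\le\|\ell\|\le R$. Set
$$\delta=\frac r3,\qquad M=\frac{6R}\kappa,\qquad m=\Big\lceil\frac{4nM}\delta\Big\rceil\le\frac{73\,nR}{\kappa r},\qquad Q=V\cap\operatorname{cl}B\Big(0,\frac{4R}\kappa\Big).$$
By (F3), the set
$$Z=\{p\in S\mid p\cdot\ell\le-\delta\text{ and }p\in N_c(V,y)\text{ for some }y\in Q\}$$
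is compact, and it is contained in $F$. We claim that
$$4\sigma(Z)\ge\Big(\frac\kappa{2\pi m}\Big)^{n-1}.\tag{6}$$

Suppose not. Apply Lemma 3.2 with $\varepsilon=\kappa/2$ and multiply the resulting function by $M$. We obtain $e'$ with $\|e'-e\|\le\kappa/2$ and a smooth $w:S\to[0,\delta]$ with $\|\nabla w\|\ge M$ on $Z$ and $e'\cdot\nabla w\le0$ on $S$.

Let $t\in[0,1]$, $p\in S$ and $y\in Q$ satisfy (2). The sign of $e'\cdot\nabla w$ and condition (1) give
$$-\|x_t\|-2\delta\le e'\cdot y\le b-\frac\kappa2\|y\|.$$
Since $b+\|x_t\|\le R$ and $2\delta<R$, it follows that $\|y\|<4R/\kappa$. This has two consequences. First, $T_c(Q,y)=T_c(V,y)$. Second,
$$\|\nabla w(p)\|\le\|x_t\|+\|y\|+2\delta<M,$$
so $p\notin Z$ and therefore $p\notin N_c(V,y)$. By (F3), there is $u\in\operatorname{int}T_c(Q,y)$ with $p\cdot u>0$.

Since $Q$ is bounded and $d_Q(x)\ge r>2\delta$, Lemma 3.1 applies and gives $v=x+\ell\notin Q$. This is false, so (6) holds. Hence
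$$\sigma(F)^{1/(n-1)}\ge\frac\kappa{8\pi m}\ge\frac{\kappa^2r}{584\,\pi nR}\ge\frac{\kappa^2r}{2000\,nR},$$
which is the stated inequality.

If $\sigma(F)=0$, the inequality gives $V-L\subseteq V$. Conversely, if $V-L\subseteq V$, then $-L\subseteq T_c(V,v)$ for every $v\in V$, so $F$ is empty. □

**Proof of Theorem 3.2.** Put $r=216nD\rho\le D$, and suppose that $d_V(v-\ell)>r$. At every $y\in V\setminus W$ we have $-\ell\in N_c(V,y)^\circ=T_c(V,y)$.

We first shorten the segment from $v$ to $v-\ell$. Let $\phi(s)=d_V(v-s\ell)$, let $s_1>0$ be the first time at which $\phi=r$, and consider the closed set
$$J=\{s\in[0,s_1]\mid d_W(v-s\ell)\le r\}.$$
If $s\in[0,s_1]\setminus J$, a point of $V$ nearest to $v-s\ell$ lies outside $W$, and (F1) gives $\phi(s+h)\le\phi(s)+o(h)$. So $\phi$ is nonincreasing on every subinterval of $[0,s_1]\setminus J$. It follows that $s_1\in J$, and that $\phi(s_0)=0$ for $s_0=\min J$.

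Replace $v$ by $v-s_0\ell$ and $\ell$ by $(s_1-s_0)\ell$. Now $v\in V$, the point $x=v-\ell$ satisfies $d_V(x)=r$, and both $v$ and $x$ are within $r$ of $W$. By convexity of the norm, $\|x_t-y\|\le D+r$ for all $y\in W$ and $t\in[0,1]$.

Let $\delta=r/3$ and
$$Z=\{p\in S\mid p\cdot\ell\le-\delta\text{ and }p\in N_c(V,y)\text{ for some }y\in\operatorname{cl}W\}.$$
This is a compact subset of $F$ that lies in a hemisphere. Multiplying the function of Lemma 3.3 by $3D$ gives a smooth $w:S\to[0,\delta]$ with $\|\nabla w\|\ge3D$ on $Z$.

Suppose that (2) holds with $y\in V$ and $p\in N_c(V,y)$. Then $y\in W$ and $p\in Z$, while $\|\nabla w(p)\|\le D+r+2\delta<3D$, which is impossible. By (F3), Lemma 3.1 applies with $Q=V$. It gives $v\notin V$, a contradiction. □

For a Lipschitz function $f$ on $\mathbb R^d$, let $\partial f(\mathbb R^d)$ be the union of its Clarke subdifferentials.

**Corollary 3.1.** Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz, with support of diameter at most $D<\infty$, and let $K$ be a compact convex set containing $0$. If $\partial f(\mathbb R^d)\setminus K$ contains no open ball of radius $\rho$, then there is a Lipschitz function $g$ with $\nabla g\in K$ almost everywhere and
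$$0\le f-g\le216\,(d+1)\,D\rho .$$

**Proof.** We may assume $D>0$. Let $h_K$ be the support function of $K$ and $\Lambda$ a Lipschitz constant of $f$. For $\varepsilon>0$, let $V$ be the epigraph of $\varepsilon f$, and let $L=\{-(z,s)\mid s\ge\varepsilon h_K(z)\}$.

The normal cone to $V$ at $(x,\varepsilon f(x))$ is generated by the vectors $(\varepsilon q,-1)$ with $q\in\partial f(x)$ (Clarke, 1983, Section 2.4). Such a vector lies in $-L^\circ$ exactly when $q\in K$. Thus $F$ is the image of $\varepsilon(\partial f(\mathbb R^d)\setminus K)$ under the $1$-Lipschitz injection $q\mapsto(q,-1)/\sqrt{1+\|q\|^2}$, and so it contains no cap of radius $\varepsilon\rho$. The set $W$ has diameter at most $D\sqrt{1+\varepsilon^2\Lambda^2}$.

For small $\varepsilon$, apply Theorem 3.2 to $v=(y,\varepsilon f(y))$ and $\ell=-(x-y,\varepsilon h_K(x-y))$. It gives
$$\frac{\varepsilon\big(f(x)-f(y)-h_K(x-y)\big)}{\sqrt{1+\varepsilon^2\Lambda^2}}\le d_V(v-\ell)\le216\,(d+1)\,D\sqrt{1+\varepsilon^2\Lambda^2}\;\varepsilon\rho .$$
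Divide by $\varepsilon$ and let $\varepsilon\to0$. The function $g(x)=\inf_y\{f(y)+h_K(x-y)\}$ then satisfies the stated bounds. It also satisfies $g(x)-g(x')\le h_K(x-x')$, so $\nabla g\in K$ almost everywhere. □

The case $K=\{0\}$ is Aleksandrov's estimate, up to the constant. If $K$ is the closed unit ball and $f$ is $C^2$, the area formula shows that the uniform distance from $f$ to the $1$-Lipschitz functions is at most
$$c_d\,D\Big(\int_{\{\|\nabla f\|>1\}}|\det D^2f|\Big)^{1/d},$$
with $c_d$ depending only on $d$.

**Remark 3.1.** The powers of $\sigma(F)$ and $\rho$ in the two theorems are optimal; we make no such claim for the constants. Take $L=\mathbb R^n_+$. Let $\beta:\mathbb R^{n-1}\to[0,1]$ be smooth, with compact support in $-\operatorname{int}\mathbb R^{n-1}_+$ and with $\beta(z_0)=1$. For $0<\varepsilon\le1$ put
$$V_\varepsilon=\{(z,s)\mid z\le0,\ s\le\varepsilon\beta(z)\}.$$
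These sets are epilipschitzian, satisfy (1) with the same $e$, $\kappa$ and $b$, and have uniformly bounded $W$. Their wrong prices are multiples of vectors $(-\varepsilon\nabla\beta(z),1)$, so they lie in a cap of radius $O(\varepsilon)$ and have measure $O(\varepsilon^{n-1})$. Yet for $v=(z_0,\varepsilon)$ and $\ell$ a fixed large multiple of the first basis vector, $d_{V_\varepsilon}(v-\ell)=\varepsilon$.

**Remark 3.2.** When $L$ has interior points, Jofré and Rivera (2006) note that their criterion holds for all closed sets. Ours need epilipschitzianity. Let $L=\mathbb R^n_+$ and $e=(1,\dots,1)/\sqrt n$. Remove from $-\mathbb R^n_+$ a translate, with closure in the interior of that orthant, of the open lens
$$\{z+se\mid z\perp e,\ \|z\|<1,\ -\varepsilon(1-\|z\|^2)^2<s<0\}.$$
For small $\varepsilon$, the normals on the floor of the cavity are positive. On its ceiling the unit normal is $-e$. Near a point of the rim, the set is the union of two $C^1$ domains whose boundaries are tangent to $e^\perp$ there, so $e^\perp\subseteq T_c$ and $N_c\subseteq\mathbb Re$. Thus $F=\{-e\}$, condition (1) holds and $W$ is bounded, but free disposal fails.

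**Remark 3.3.** The choice of Clarke's cone also matters. Remove from $-\mathbb R^n_+$ an open cube with closure in the interior of that orthant. The resulting set is epilipschitzian and fails free disposal. Its only proximal or limiting unit normals outside $\mathbb R^n_+$ are the $n$ inner normals of the upper facets of the cube. So the wrong prices found in Theorems 3.1 and 3.2 cannot in general be obtained from local profit maxima.

## 4. Application to economics

Call $p\in S$ a *marginal price* of a production set $Y$ if $p\in N_c(Y,y)$ for some $y\in Y$. The next proposition identifies the convex a priori bounds on technologies under which null sets of prices can be ignored.

**Proposition 4.1.** Let $C\subseteq\mathbb R^n$ be closed and convex, with nonempty interior. The following are equivalent.

1. $C$ contains no line.
2. Every closed epilipschitzian production set $Y\subseteq C$ whose marginal prices outside $\mathbb R^n_+$ form a $\sigma$-null set satisfies $Y-\mathbb R^n_+\subseteq Y$.

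**Proof.** Theorem 3.1 with $L=\mathbb R^n_+$ shows that the first statement implies the second. If $C$ contains a line with direction $d$, take a closed ball $B'\subseteq C$ of positive radius and put $Y=B'+\mathbb Rd\subseteq C$. This set is closed and epilipschitzian, and its marginal prices lie in the null set $S\cap d^\perp$. It fails free disposal because its recession cone is $\mathbb Rd$. □

For consumers, condition (1) is automatic.

**Proposition 4.2.** Let $V=\operatorname{cl}P(x)\subseteq\mathbb R^n_+$ be the closure of a preferred set, and suppose that it is epilipschitzian. Let $\mu$ be the $\sigma$-measure of its unit Clarke normals that have a positive coordinate. Then for all $x'\in V$ and $\ell\in\mathbb R^n_+$,
$$d_V(x'+\ell)\le2000\,n^2\,\big(\|x'\|+\|\ell\|\big)\,\mu^{1/(n-1)}.$$
In particular, $V+\mathbb R^n_+\subseteq V$ if and only if $\mu=0$.

**Proof.** Apply Theorem 3.1 with $L=-\mathbb R^n_+$, $e=-(1,\dots,1)/\sqrt n$, $\kappa=1/\sqrt n$ and $b=0$. □

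**Remark 4.1.** Let $Y$ be closed and epilipschitzian and satisfy (1). Suppose that $d_Y(y-\ell)\ge\varepsilon(b+\|y\|+\|\ell\|)>0$ for some $y\in Y$ and $\ell\in\mathbb R^n_+$. Then a price drawn uniformly from $S$ is a marginal price with a negative coordinate with probability at least $(\kappa^2\varepsilon/2000n)^{n-1}$. This bound does not depend on how irregular the frontier is.

**Remark 4.2.** Let $Y$ be closed and epilipschitzian, and suppose that negative marginal prices can occur only on a part of the frontier of diameter at most $D$. Let $\Pi\subseteq S$ be a finite set that meets every cap of radius $\rho\le1/(216n)$. If no element of $\Pi\setminus\mathbb R^n_+$ is a marginal price, Theorem 3.2 places $Y$ within Hausdorff distance $216nD\rho$ of its free disposal hull $Y-\mathbb R^n_+$. Letting $\rho\to0$, any dense set of prices decides free disposal for such technologies. We do not know whether a dense set of prices suffices under condition (1) alone.

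## References

Clarke, F., 1983. Optimization and Nonsmooth Analysis. Wiley, New York.

Clarke, F., Stern, R., Wolenski, P., 1993. Subgradient criteria for monotonicity, the Lipschitz condition, and convexity. Canadian Journal of Mathematics 45, 1167–1183.

Gilbarg, D., Trudinger, N., 2001. Elliptic Partial Differential Equations of Second Order. Springer, Berlin.

Hartman, P., Nirenberg, L., 1959. On spherical image maps whose Jacobians do not change sign. American Journal of Mathematics 81, 901–920.

Hu, T., 2026. Regular closed gradient ranges and asymptotic gradient values. arXiv:2609.05951.

Jerrard, R., Pakzad, M.R., 2017. Sobolev spaces of isometric immersions of arbitrary dimension and co-dimension. Annali di Matematica Pura ed Applicata 196, 687–716.

Jofré, A., Jourani, A., 2015. Characterizations of the free disposal condition for nonconvex economies on infinite dimensional commodity spaces. SIAM Journal on Optimization 25, 699–712.

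Jofré, A., Rivera Cayupi, J., 2006. An intrinsic characterization of free disposal hypothesis. Economics Letters 92, 423–427.

Kashiwara, M., Schapira, P., 1990. Sheaves on Manifolds. Springer, Berlin.

Korobkov, M., 2007. Properties of the $C^1$-smooth functions with nowhere dense gradient range. Siberian Mathematical Journal 48, 1019–1028.

Langevin, R., Levitt, G., Rosenberg, H., 1988. Hérissons et multihérissons (enveloppes paramétrées par leur application de Gauss). Banach Center Publications 20, 245–253.

Pogorelov, A., 1973. Extrinsic Geometry of Convex Surfaces. American Mathematical Society, Providence, RI.

Rockafellar, R., 1979. Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$. Nonlinear Analysis, Theory, Methods and Applications 3, 145–154.

Viterbo, C., 2000. Metric and isoperimetric problems in symplectic geometry. Journal of the American Mathematical Society 13, 411–431.
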